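# Updating a Spectrum-Revealing LU Factorization in Almost Quadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The QR factorization of an $n\times n$ matrix can be updated after a rank-one change in $O(n^2)$ operations with no loss of quality. For the pivoted LU factorization, the known quadratic-time updates have no comparable guarantee. We present **Tilted LU** (TLU), a deterministic algorithm that maintains explicit triangular factors under any sequence of rank-one updates, in $O(n^{2+\epsilon})$ operations per update in the worst case. At all times the growth factor is $n^{O(\log n)}$, as for complete pivoting performed from scratch, and every truncation of the factorization is within such a factor of the truncated SVD. At a prescribed rank the factor is polynomial. Neither cost nor quality depends on the condition number or on the number of past updates, and no fast matrix multiplication is used.

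## 1 Introduction

Anderson and Gu (2017) proposed the truncated LU factorization as a low-rank approximation that can follow changing data. Their online method corrects the pivots at one target rank by swaps. They expect one swap per rank-one update, but note that more can be needed and give no bound. Behind their proposal is a question that goes back to Bennett (1965): can a pivoted LU factorization be updated much faster than it can be recomputed, with a guarantee on the pivots?

We show that it can. For each fixed $\epsilon>0$, TLU maintains

$$\Pi_1A\Pi_2^T=LDU$$

for a nonsingular $n\times n$ matrix in $O(n^{2+\epsilon})$ operations per rank-one update. Here $L$ and $U$ are unit triangular and $D$ is diagonal. With $K=n^{O(\log n)}$, the growth factor and the condition numbers of $L$ and $U$ are at most $K$. Moreover, for **every** $k$, the rank-$k$ truncation $\widehat L\widehat U$ satisfies

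$$\|\Pi_1A\Pi_2^T-\widehat L\widehat U\|\le K\sigma_{k+1}(A),\qquad \sigma_j(\widehat L\widehat U)\ge\sigma_j(A)/K\quad(j\le k).$$

The cost is almost optimal, since one update can change every entry of the factors. We also treat rectangular matrices and row pivoting alone.

Throughout, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_{\max}$ is the largest modulus of an entry. As in Anderson and Gu, the results concern exact arithmetic, and costs count arithmetic operations and comparisons.

### 1.1 Background on the LU Factorization

Let $W$ be an $M\times N$ matrix of rank $N$ whose leading $k\times k$ block $W_{11}$ is nonsingular. Eliminating that block gives

$$W=\begin{pmatrix}I&0\\X&I\end{pmatrix}\begin{pmatrix}W_{11}&0\\0&S\end{pmatrix}\begin{pmatrix}I&Y\\0&I\end{pmatrix},\tag{1}$$

where $X=W_{21}W_{11}^{-1}$, $Y=W_{11}^{-1}W_{12}$, and $S$ is the Schur complement. We call (1) the **cut** at $k$. Replacing $S$ by zero gives $\widehat L\widehat U$. The growth factor is the largest value of $\|S\|_{\max}/\|W\|_{\max}$ over all $k$.

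For $n\times n$ matrices, partial pivoting allows growth $2^{n-1}$. Complete pivoting keeps it to $n^{O(\log n)}$ (Wilkinson, 1961). Shah and Urschel (2026) show that the worst case of complete pivoting is indeed quasi-polynomial, and that a row order with polynomial growth always exists.

## 2 Previous Work

### 2.1 Updating Factorizations

Gill et al. (1974) describe stable updates of orthogonal factorizations. Bennett (1965) updates LU factors without pivoting. Bartels and Golub (1969) pivot, but their left factor becomes a lengthening product of elementary matrices. Fletcher and Matthews (1985), Gondzio (1992), and Stange et al. (2007) update explicit factors with interchanges. Powell (1987) studies error growth in the Bartels–Golub and Fletcher–Matthews methods.

To our knowledge, none of these LU updates has a subexponential worst-case growth bound, and such a bound has required refactoring the matrix. Algebraic algorithms maintain the exact rank and a nonsingular submatrix (van den Brand et al., 2026), but do not control its conditioning.

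### 2.2 Guaranteeing Quality

Anderson and Gu call a truncation *spectrum-revealing* if the two inequalities of Section 1 hold with polynomial factors. We use a stronger measure, in the spirit of Miranian and Gu (2003), because it behaves well under recursion.

**Definition 1.** The quality of the cut (1) is

$$g_k(W)=\max\left\{\|X\|,\ \|Y\|,\ \big(\|S\|\,\|W_{11}^{-1}\|\big)^{1/2}\right\},\qquad \gamma_k(W)=1+2g_k(W).$$

Empty matrices have norm zero. Both quantities are infinite if $W_{11}$ is singular.

Finding one good cut by swaps that increase a determinant is standard (Gu and Eisenstat, 1996; Pan, 2000; Miranian and Gu, 2003; Damle et al., 2024). Appending a multiple of the identity, so that swaps become basis exchanges, is taken from Schork and Gondzio (2020). Rebuilding at several time scales follows Bentley and Saxe (1980) and Overmars and van Leeuwen (1981). The new ingredient is the use of accumulated diagonal weights to keep many nested cuts good while few pivots cross each of them.

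## 3 Main Contribution: Tilted LU (TLU)

Let $A$ be $m\times n$ with $m\ge n\ge2$, and of rank $n$ at all times. Section 4.2 discusses rank deficiency. Fix a target rank $1\le k_*<n$ and integers $\beta\ge5$ and $t\ge1$.

A natural approach is to repair the middle cut and recurse on $W_{11}$ and $S$. However, each swap is a further rank-one change to both subproblems. The rank of the change can then multiply at every level of the recursion.

TLU prevents this by scaling the matrix to favor the current pivot order, an operation we call a **tilt**. After a tilt, every good choice of pivots is close to the old one. One tilt serves $\beta$ levels, so the rank multiplies by a constant only once per $\beta$ levels.

### 3.1 The Tree of Cuts

The top node has *local matrix* $\Pi_1A\Pi_2^T$ and is cut at $n$. Its only child is the interval of positions $(0,n]$, which is cut at $k_*$. Each resulting interval is then halved repeatedly, rounding as needed, down to single positions.

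The local matrix of $(a,b]$ is the Schur complement of the leading $a\times a$ block within the leading $b\times b$ block. Thus the children of a node have local matrices $W_{11}$ and $S$, and the leaves hold the diagonal of $D$. Each non-leaf node stores its $W$, $W_{11}^{-1}$, $X$, $Y$ and $S$.

These data already give $L$ and $U$ in **product form**, through the recursion

$$L=\begin{pmatrix}I&0\\X&I\end{pmatrix}\operatorname{diag}(L_{\rm left},L_{\rm right})$$

and its analogue for $U$. Products and solves with a vector cost $O(mn)$ in this form.

The non-leaf nodes are divided into **groups**. The top node and $(0,n]$ each form a group of height $h=1$. The two balanced trees below them are divided into subtrees of $h=\beta$ levels, possibly incomplete at the bottom. The highest node of a group is its *head*. The cuts of a group split the positions of its head into at most $2^h$ *blocks*. If the head has $M$ rows, put

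$$\Gamma=(4M)^h,\qquad\lambda=\Gamma^3.$$

Each group has its own positive diagonal row weights $\Delta$ and column weights $\Delta'$.

**Definition 2.** The structure has **generation** $p$ if, in every group, the weights lie in $[\lambda^{-p2^h},1]$ and each node's local matrix, scaled by the weights at its positions, has $\gamma\le4M$ at its cut.

### 3.2 Repairing One Cut

For $\tau>0$ let $V=\binom{W}{\tau I}$. A *basis* $B$ is a matrix of $N$ independent rows of $V$. It consists of rows $\mathcal I$ of $W$ and rows $\tau e_j^T$ for $j\notin\mathcal J$, where $W[\mathcal I,\mathcal J]$ is square and nonsingular.

The *tableau* $Z$ holds the coordinates of the other $M$ rows in this basis. With $W_{11}=W[\mathcal I,\mathcal J]$, and up to ordering,

$$Z=\begin{pmatrix}\tau W_{11}^{-1}&-Y\\X&S/\tau\end{pmatrix},\qquad|\det B|=\tau^{N-|\mathcal I|}\,|\det W_{11}|.$$

An *exchange* at a nonzero entry $z=Z_{ab}$ swaps the corresponding nonbasic and basic rows. It multiplies $|\det B|$ by $|z|$ and makes the rank-one change

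$$Z\leftarrow Z-(Ze_b+e_a)(e_a^TZ-e_b^T)/z.\tag{2}$$

**Algorithm 1: Repair**

**Inputs:** the cut of $W$ at $k$, and a new matrix $W'$.

1. Set $\tau=1/(2\|W_{11}^{-1}\|_F)$. Split $W'-W$ into rank-one terms and add them one at a time, restoring a basis after each.
2. While $\|Z\|_{\max}>2$, exchange at a largest entry.
3. While $|\mathcal I|<k$, exchange at a largest entry of the $S$ block. While $|\mathcal I|>k$, exchange at a largest entry of the $W_{11}^{-1}$ block.
4. Repeat until neither case applies:
   - If $X$ or $Y$ has an entry of modulus above 2, exchange there.
   - Otherwise, if $\|S\|_{\max}\|W_{11}^{-1}\|_{\max}>6$, locate a largest entry in each of these two blocks. Exchange at both positions, $S$ first.
5. Bring $\mathcal I$ and $\mathcal J$ to the front by disjoint transpositions across the cut.

### 3.3 The Tilted Batch Update

To pass from $A$ to $A'$, call Algorithm 2 on the top group with $W'=\Pi_1A'\Pi_2^T$.

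**Algorithm 2: Batch update**

**Inputs:** a group with old head matrix $W$, and a new head matrix $W'$.

1. Multiply the row and column weights in block $i$ by $\lambda^{-i}$, for $i=0,1,\dots$. Put $\widetilde W=\Delta W\Delta'$ and $\widetilde W'=\Delta W'\Delta'$.
2. Visit the nodes of the group from the head down. At each, apply Algorithm 1 to the local matrices of $\widetilde W$ and $\widetilde W'$. Apply its transpositions to $\widetilde W'$, $W'$ and the weights, leaving $\widetilde W$ as it is.
3. For each group headed at one of the blocks, recurse with the new *unweighted* local matrix. That group starts from its own weights, in their old positions.
4. Apply the permutations from the recursive calls to this group's weights and stored matrices.

Each tilt is placed on top of the earlier ones. It therefore has to overcome only the weighted quality $\Gamma$, which never deteriorates, and the same $\lambda$ works in every generation.

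### 3.4 The Online TLU Factorization

Let $\rho=\lceil n^{1/t}\rceil$. We keep layers $0,\dots,t$, each initialized with a structure of generation 0.

Every $\rho^j$ updates, layer $j$ starts to compute a structure for the matrix as it then stands. Layer $t$ does so from scratch. Layer $j<t$ applies Algorithm 2 to a copy of the latest finished structure of layer $j+1$.

For $j\ge1$, the work is spread evenly over the next $\rho^j$ updates. Layer 0 finishes immediately and supplies the output.

## 4 Theoretical Results for TLU Factorizations

Proofs are in the supplementary material.

### 4.1 Analysis of General Truncated LU Decompositions

The first theorem collects standard consequences of a good cut.

**Theorem 1.** *With $\gamma=\gamma_k(W)$,*

$$\|W-\widehat L\widehat U\|\le\gamma^4\sigma_{k+1}(W),\qquad\sigma_j(\widehat L\widehat U)\ge\sigma_j(W_{11})\ge\sigma_j(W)/\gamma^4\quad(j\le k).$$

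*If $\gamma_k(W)\le K$ for all $k$, then $W=LDU$ has growth factor at most $K^2\sqrt{MN}$, and $K^{-4}\le|D_{kk}|/\sigma_k(W)\le K^4$. The entries of $L$, $U$, $U^{-1}$ and the inverse of the leading $N\times N$ block of $L$ are at most $K$ in modulus.*

**Theorem 2.** *Cuts have the following properties.*

*(a) For $1\le j<k$, $\gamma_j(W)\le\gamma_k(W)\gamma_j(W_{11})$. If $W$ is square and $1\le j<N-k$, then $\gamma_{k+j}(W)\le\gamma_k(W)\gamma_j(S)$.*

*(b) Let $\Delta,\Delta'$ be positive diagonal matrices. Suppose that in each, every entry after position $k$ is at most $\theta$ times every entry up to position $k$. Then $g_k(\Delta W\Delta')\le\theta g_k(W)$.*

*(c) If two matrices with cuts at $k$ differ by rank at most $r$, then so do their respective blocks $W_{11}$, $X$, $Y$ and $S$.*

The next theorem is the reason for tilting. It applies to any good new cut, however that cut was found.

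**Theorem 3 (Rigidity of pivots).** *Let $W,W'$ have full column rank, with $\operatorname{rank}(W'-W)\le r$. Suppose that for some permutations $P,Q$,*

$$g_k(W)\le\frac1{2\Gamma^2},\qquad\gamma_k(PW'Q)\le\Gamma.$$

*Then at most $2r$ of the first $k$ rows of $PW'Q$ come from positions after $k$. The same holds for columns.*

### 4.2 Analysis of the Tilted LU Decomposition

**Theorem 4 (Repair).** *Let $W,W'$ be $M\times N$ of rank $N$, with $M\ge2$, $g_k(W)\le1/(2M)$ and $\operatorname{rank}(W'-W)\le r$, where $r\ge1$. Algorithm 1 finds a cut of a permutation of $W'$ with $\gamma_k\le4M$ in $O(rMN\log^2M)$ operations. Without $W$, such a cut can be found in $O(MN^2\log^2M)$ operations.*

**Theorem 5 (Batch update).** *For a change of rank at most $r$, where $r\ge1$, Algorithm 2 turns a structure of generation $p$ into one of generation $p+1$ in $O(5^\beta r\,mn\log^2m)$ operations. Keeping $L$ and $U$ explicit multiplies this bound by $n^{4.1/\beta}$. Generation 0, with explicit factors, can be built in $O(mn^2\log^2m)$ operations.*

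**Theorem 6 (Main theorem).** *After $O(mn^2\log^2m)$ preprocessing, online TLU handles every rank-one update in*

$$O\big(t\,5^\beta\,n^{1/t}\,mn\log^2m\big)$$

*operations in product form, and in $n^{4.1/\beta}$ times as many with explicit factors. For an absolute constant $c$, the cuts of $\Pi_1A\Pi_2^T$ satisfy at all times*

$$\gamma_k\le\begin{cases}m^{ct},&k=k_*,\\ m^{ct}\,k_*^{\,ct\beta2^\beta\log k_*},&k<k_*,\\ m^{ct}\,n^{\,ct\beta2^\beta\log n},&k>k_*.\end{cases}$$

For square matrices, Theorems 1 and 6 give the following.

| Factors | Parameters | Worst-case update | Growth, and error factor at every rank |
|---|---|---|---|
| Explicit | $t,\beta=\Theta(1/\epsilon)$ | $O(n^{2+\epsilon})$ | $n^{O(\log n)}$ |
| Explicit | $t=\lceil\log_2n\rceil$, $\beta=5+\lceil\log_2\log_2n\rceil$ | $n^{2+o(1)}$ | $n^{O(\log^4n)}$ |
| Product form | $t=\lceil\log_2n\rceil$, $\beta=5$ | $O(n^2\log^3n)$ | $n^{O(\log^2n)}$ |

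For fixed $\epsilon$, the truncation at $k_*$ is spectrum-revealing with polynomial factors. If $k_*\le2^{\sqrt{\log m}}$, so are all the truncations before it. A new observation is a rank-one update of a zero row, so this covers the online setting of Anderson and Gu, with $m$ an upper bound on the number of rows.

**Corollary 7 (Row pivoting alone).** *Suppose a number $\kappa$ is known with $\sigma_1(A)/\sigma_n(A)\le\kappa$ at all times. Then $\Pi_1A=LDU$ can be maintained with the same cost and the same bounds on $L$ and on the growth factor. None of these depends on $\kappa$.*

**Rank deficiency.** Since no cost depends on conditioning, TLU can factor a full-rank matrix within any distance $\eta>0$ of $A$. Start within $\eta/2$. The determinant of the current $n\times n$ pivot block is affine in the multiple of $uv^T$ that is added, and nonzero at multiple zero. If the $s$th update would make it vanish, which one solve detects, rescale that update so that it changes by a nonzero amount of norm at most $\eta2^{-s-1}$.

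Finally, some departure from complete pivoting appears necessary.

**Theorem 8.** *Suppose the factors produced by complete pivoting can be maintained for $2n\times2n$ matrices in $T$ operations per rank-one update, after $O(n^3)$ preprocessing. Then a 4-clique in an $n$-vertex graph can be detected in $O(nT+n^3)$ operations.*

Matching the cost of TLU would thus detect 4-cliques in $O(n^{3+\epsilon})$ operations for every $\epsilon$. We know of no such algorithm that avoids unproved assumptions on fast matrix multiplication.

## 5 Conclusion

A pivoted LU factorization can be updated in almost quadratic worst-case time, with a growth bound of the same form as for complete pivoting and with error bounds at every rank.

The result is theoretical. The constant in the exponent of $n^{O(\log n)}$ is exponential in $1/\epsilon$, and we report no experiments. We bound the size and conditioning of the factors, but do not analyze rounding errors within the update. That analysis remains open, as does a polynomial bound at all ranks at the same update cost.

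## References

- Anderson, D. and Gu, M. An efficient, sparsity-preserving, online algorithm for low-rank approximation. *ICML*, 2017. arXiv:1602.05950.
- Bartels, R. H. and Golub, G. H. The simplex method of linear programming using LU decomposition. *Comm. ACM*, 12, 1969.
- Bennett, J. M. Triangular factors of modified matrices. *Numer. Math.*, 7, 1965.
- Bentley, J. L. and Saxe, J. B. Decomposable searching problems I. *J. Algorithms*, 1, 1980.
- van den Brand, J., Kumar, V., and Zhang, D. J. Dynamic rank, basis, and matching. arXiv:2605.09917, 2026.
- Damle, A., Glas, S., Townsend, A., and Yu, A. How to reveal the rank of a matrix? arXiv:2405.04330, 2024.
- Fletcher, R. and Matthews, S. P. J. A stable algorithm for updating triangular factors under a rank one change. *Math. Comp.*, 45, 1985.
- Gill, P. E., Golub, G. H., Murray, W., and Saunders, M. A. Methods for modifying matrix factorizations. *Math. Comp.*, 28, 1974.
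- Gondzio, J. Stable algorithm for updating dense LU factorization after row or column exchange and row and column addition or deletion. *Optimization*, 23, 1992.
- Gu, M. and Eisenstat, S. C. Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM J. Sci. Comput.*, 17, 1996.
- Miranian, L. and Gu, M. Strong rank revealing LU factorizations. *Linear Algebra Appl.*, 367, 2003.
- Overmars, M. H. and van Leeuwen, J. Worst-case optimal insertion and deletion methods for decomposable searching problems. *Inform. Process. Lett.*, 12, 1981.
- Pan, C.-T. On the existence and computation of rank-revealing LU factorizations. *Linear Algebra Appl.*, 316, 2000.
- Powell, M. J. D. On error growth in the Bartels–Golub and Fletcher–Matthews algorithms for updating matrix factorizations. *Linear Algebra Appl.*, 88/89, 1987.
- Schork, L. and Gondzio, J. Rank revealing Gaussian elimination by the maximum volume concept. *Linear Algebra Appl.*, 592, 2020.
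- Shah, R. and Urschel, J. Entry growth in Gaussian elimination. arXiv:2608.19189, 2026.
- Stange, P., Griewank, A., and Bollhöfer, M. On the efficient update of rectangular LU-factorizations subject to low rank modifications. *Electron. Trans. Numer. Anal.*, 26, 2007.
- Wilkinson, J. H. Error analysis of direct methods of matrix inversion. *J. ACM*, 8, 1961.

---

# Supplementary Material

## Proofs of Theorems

We repeatedly use Weyl's inequality: if $\operatorname{rank}(F-G)\le r$, then $\sigma_{i+r}(F)\le\sigma_i(G)$.

### Proof of Theorem 1

The outer factors in (1) and their inverses have norm at most $\gamma$. So the singular values of $W$ and of $\Sigma=\operatorname{diag}(W_{11},S)$ agree within a factor $\gamma^2$. Since $\|S\|\le\gamma^2\sigma_k(W_{11})$, for $j\le k$ we have

$$\sigma_j(\Sigma)\le\max\{\sigma_j(W_{11}),\|S\|\}\le\gamma^2\sigma_j(W_{11}),$$

$$\sigma_{k+1}(\Sigma)\ge\min\{\sigma_k(W_{11}),\|S\|\}\ge\|S\|/\gamma^2.$$

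The first claims follow, because $\|W-\widehat L\widehat U\|=\|S\|$ and $W_{11}$ is a submatrix of $\widehat L\widehat U$.

The growth bound follows from $\|S\|\le K^2\|W\|$. The pivot $D_{kk}$ is an entry of the Schur complement at $k-1$, and $1/D_{kk}$ is an entry of $W_{11}^{-1}$ at $k$. This gives both bounds on it.

At the cut $k$ we have $X=L_{21}L_{11}^{-1}$. The last column of $X$ is the subdiagonal part of column $k$ of $L$. Its first row, negated, is the subdiagonal part of row $k+1$ of the inverse. The argument for $U$ is the same. ∎

### Proof of Theorem 2

**(a)** Let $X',Y',S'$ describe the cut of $W_{11}$ at $j$. Put $g=g_k(W)$ and $g'=g_j(W_{11})$, and split $X=(X_1\ X_2)$ and $Y=\binom{Y_1}{Y_2}$ after position $j$. Substitution in (1) shows that the cut of $W$ at $j$ has left multiplier and Schur complement

$$\begin{pmatrix}X'\\X_1+X_2X'\end{pmatrix},\qquad\begin{pmatrix}I\\X_2\end{pmatrix}S'\,(I\ \ Y_2)+\begin{pmatrix}0&0\\0&S\end{pmatrix}.$$

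The left multiplier has norm at most $g+g'+gg'$, and so does the right one.

Since $S'^{-1}$ is a submatrix of $W_{11}^{-1}$, we have $\|S\|\le g^2/\|W_{11}^{-1}\|\le g^2\|S'\|$. The new Schur complement therefore has norm at most $(1+2g^2)\|S'\|$. Hence $g_j(W)\le g+g'+2gg'$, which is the first inequality.

For square $W$, let $W^\sharp$ be $W^{-1}$ with its rows and columns reversed. Inverting (1) shows that $g_{N-k}(W^\sharp)=g_k(W)$ for $1\le k<N$, and that the leading block of this cut is $S^\sharp$. The first inequality, applied to $W^\sharp$, gives the second.

**(b)** Split each weight matrix at $k$. The blocks $X$, $Y$, $S$ and $W_{11}^{-1}$ become

$$\Delta_2X\Delta_1^{-1},\qquad(\Delta_1')^{-1}Y\Delta_2',\qquad\Delta_2S\Delta_2',\qquad(\Delta_1')^{-1}W_{11}^{-1}\Delta_1^{-1}.$$

Now use $\|\Delta_2\|\|\Delta_1^{-1}\|\le\theta$, and likewise for $\Delta'$.

**(c)** Let primes now denote the second matrix, and put $E=W'-W$. We have $(-X'\ \ I)W'=(0\ \ S')$ and $W\binom{-Y}{I}=\binom0S$. Therefore

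$$S'-S=(-X'\ \ I)\,E\binom{-Y}{I},\qquad(X'-X)W_{11}=(-X'\ \ I)\,E\binom I0.$$

The claim for $Y$ is symmetric, and the claim for $W_{11}$ is immediate. ∎

### Proof of Theorem 3

Put $\delta=1/(2\Gamma^2)$ and $\mu=\sigma_k(W_{11})$, so that $\|X\|\le\delta$ and $\|S\|\le\delta^2\mu$. Let $F=W'[\mathcal I,\mathcal J]$ be the new pivot block. Then $W'[:,\mathcal J]=HF$, where $\|H\|\le\Gamma$ and the rows $\mathcal I$ of $H$ form an identity matrix.

Suppose that more than $2r$ indices of $\mathcal I$ lie after $k$. In particular $k>2r$. For $y\in\mathbb R^{M-k}$ supported on those indices, put $x=\binom{-X^Ty}{y}$, so that $x^TW=(0\ \ y^TS)$. On a space of such $y$ of dimension at least $r+1$, we also have $x^T(W'-W)=0$.

For these $y$, let $z=H^Tx$. The identity rows of $H$ preserve the norm of $y$, so

$$\|z\|\ge(1-\delta\Gamma)\|y\|\ge\|y\|/2.$$

Thus the vectors $z$ also form a space of dimension at least $r+1$. On that space,

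$$\|z^TF\|\le\|x^TW'\|=\|y^TS\|\le2\delta^2\mu\|z\|.$$

Consequently $\sigma_{k-r}(F)\le2\delta^2\mu=\mu/(2\Gamma^4)$. But Theorem 1 and Weyl's inequality give

$$\sigma_{k-r}(F)\ge\frac{\sigma_{k-r}(W')}{\Gamma^4}\ge\frac{\sigma_k(W)}{\Gamma^4}\ge\frac{\mu}{\Gamma^4},$$

a contradiction. The transposed argument handles the columns. ∎

### Proof of Theorem 4

Each of the four blocks of the old tableau $Z_{\rm old}$ has Frobenius norm at most $1/2$, so $\|Z_{\rm old}\|_F\le1$. An exchange costs $O(MN)$.

**Step 1.** Gaussian elimination splits $W'-W$ into at most $r$ rank-one terms in $O(rMN)$ operations.

The matrix $VB^{-1}$ consists of an identity in the basic rows and $Z$ in the others, and its last $N$ rows are $\tau B^{-1}$. One term adds to it a matrix $uw^T$, computable in $O(MN)$ operations. The sum still has rank $N$, because of those last rows. Choose $b$ with $w_b\ne0$ and do the following.

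1. Subtract $w_j/w_b$ times column $b$ from each other column $j$. These columns now contain an identity in the $N-1$ basic rows other than the $b$th.
2. Use these columns to clear those rows of column $b$.
3. Scale column $b$ so that some entry is 1, and use it to clear the rest of that entry's row. This row completes the new basis.

The added term, these three operations, and the possible relabeling of a row each have rank at most one. So the tableau $Z_0$ after Step 1 satisfies $\operatorname{rank}(Z_0-Z_{\rm old})\le q$, where $q=5r$.

**Step 2.** Write $\sigma_i=\sigma_i(W')$. Consider the nonnegative potential

$$\Psi=\tfrac12\ln\det(I+Z^TZ)=\ln\frac{\prod_{i\le N}(\sigma_i^2+\tau^2)^{1/2}}{|\det B|}.$$

An exchange at $z$ lowers it by $\ln|z|$. With $s_i=\sigma_i(Z_0)$, taken to be zero for $i>N$, Weyl's inequality shows that initially

$$\Psi\le\tfrac12+\sum_{i\le q}\ln(1+s_i).$$

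By (2), after $i-1$ exchanges the tableau differs from $Z_0$ by rank at most $i-1$. It therefore has an entry of modulus at least $s_i/M$. If an $i$th exchange occurs, then

$$|z|\ge\max\{2,s_i/M\}\ge(1+s_i)/(2M).$$

If the loop stops instead, then $s_i$ and all later singular values are at most $2M$.

In either case, $\Psi\le\frac12+q\ln(3M)$ after at most $q$ exchanges. Each further exchange lowers $\Psi$ by more than $\ln2$. Step 2 thus makes $O(r\log M)$ exchanges and ends with $\Psi=O(r\log M)$.

**Step 3.** With $j=|\mathcal I|$, put

$$\Phi=\ln\frac{\sigma_1\cdots\sigma_j}{|\det W'[\mathcal I,\mathcal J]|}.$$

Then $0\le\Phi\le\Psi$. Each basis change alters $j$ by at most one, so Step 3 starts with $|j-k|=O(r\log M)$.

Adding a pivot multiplies the modulus of the determinant by $\|S\|_{\max}\ge\sigma_{j+1}/M$. Removing one multiplies it by $\|W_{11}^{-1}\|_{\max}\ge1/(M\sigma_j)$. Either raises $\Phi$ by at most $\ln M$. Step 3 therefore ends with $\Phi=O(r\log^2M)$.

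**Step 4.** Both moves preserve $j=k$. A single exchange more than doubles the modulus of the determinant. A double exchange multiplies it by the modulus of a $2\times2$ minor of $Z$, which exceeds $6-2\cdot2=2$. So there are $O(r\log^2M)$ moves. At termination,

$$\|X\|,\|Y\|\le2\sqrt{k(M-k)}\le M,\qquad\|S\|\,\|W_{11}^{-1}\|\le6k(M-k)\le\tfrac32M^2.$$

Hence $\gamma_k\le4M$.

Without an old matrix, start at Step 2 with $\tau=1$, empty $\mathcal I$ and $\mathcal J$, and $Z_0=W'$. The same argument applies with $q=N$ and $|j-k|\le N$. ∎

### Proof of Theorem 5

**One group.** Suppose the head matrix changes by rank at most $r$.

Before the tilt, every cut of the group has $\gamma\le4M$ in its weighted local matrix. By Theorem 2(a), it has $\gamma\le\Gamma$ in the weighted head matrix. The tilt is nonincreasing and drops by a factor $\lambda$ at each cut. By Theorem 2(b), every cut then satisfies

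$$g\le\frac{\Gamma}{2\lambda}=\frac1{2\Gamma^2}\le\frac1{2M},\tag{3}$$

both in $\widetilde W$ and in the corresponding local matrix of $\widetilde W$.

Theorem 4 therefore applies at every node and restores $\gamma\le4M$. Later permutations act within the two sides of that node's cut and carry the weights along, so they preserve this bound. The tilt multiplies each weight by a number in $[\lambda^{-2^h},1]$. The group thus has generation $p+1$.

**Ranks inside the group.** At $i$ levels below the head, the old and new local matrices differ by rank at most $5^ir$, with or without weights. Indeed, if this holds at a node, then (3) and Theorem 3 allow at most $2\cdot5^ir$ row transpositions and as many column transpositions. Each is a rank-one change. Theorem 2(c) then gives rank at most $5^{i+1}r$ at the children.

**Ranks leaving the group.** Let $P,Q$ be the permutations accumulated in Step 2 of Algorithm 2. By Theorem 2(a), $P\widetilde W'Q$ has $\gamma\le\Gamma$ at every cut of the group. We can therefore apply Theorem 3 directly to the head matrices, with the original $r$. At most $4r$ rows and $4r$ columns cross any one cut, counting both directions.

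Fix a block, and divide the positions into three zones: before it, within it, and after it. At most $8r$ rows change zone. A row that starts and ends within the block has never moved, because a row that crosses a cut cannot cross back.

Define a permutation $P_0$ as follows. It agrees with $P$ on the block and sends each row to the same zone as $P$ does. It fixes every row that does not change zone. Define $Q_0$ likewise.

The local matrix of the block does not depend on the order within the first or last zone. It is therefore the same for $PW'Q$ and $P_0W'Q_0$. Since $P_0$ and $Q_0$ each move at most $8r$ indices,

$$\operatorname{rank}(P_0W'Q_0-W)\le17r.$$

By Theorem 2(c), each recursive call receives a change of rank at most $17r$, whatever the height of the group.

**Cost in product form.** Return to $r=\operatorname{rank}(A'-A)$, or an upper bound on it. The two highest nodes cost $O(rmn\log^2m)$.

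At depth $i$ of the balanced trees, the changes have rank $O(5^\beta17^{i/\beta}r)$. The local matrices at that depth have $O(n^2/2^i)$ entries in total. Since $17^{1/\beta}\le17^{1/5}<2$, the costs in Theorem 4 sum to $O(5^\beta r\,mn\log^2m)$. Scaling and permuting the stored matrices costs $O(mn)$.

Also, because $\log_217<4.1$, every local change has rank at most

$$R=O\big(5^\beta n^{4.1/\beta}r\big).$$

**Explicit factors.** For each interval $(a,b]$, store an $m\times(b-a)$ *panel* $C$. It holds the columns at positions $a+1,\dots,b$ of the residual of $A$ after $a$ pivots, with the rows in their original order.

The panel of $(0,n]$ is $A\Pi_2^T$. The children of a node have panels

$$C\binom I0\qquad\text{and}\qquad C\binom{-Y}{I}.$$

At leaf $k$, the panel is column $k$ of $\Pi_1^TLD$.

When a node is repaired, apply its column transpositions to its new panel $C'$. The new left panel is a submatrix of $C'$. Obtain the new right panel from the stored old one by

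$$C'\binom{-Y'}{I}=C\binom{-Y}{I}+(C'-C)\binom{-Y'}{I}+C\binom{Y-Y'}{0}.\tag{4}$$

There are at most $2R$ transpositions, and $\operatorname{rank}(Y-Y')\le5R$ by Theorem 2(c). The rank of the panel difference thus grows by at most $7R$ per level, and is always $O(R\log n)$.

For a node with $N$ columns, factoring the two differences by Gaussian elimination and evaluating (4) costs $O(mNR\log n)$. The sum over the tree is $O(mnR\log^2n)$. This also covers permuting the stored panels into the final order. Row panels give $DU$ in the same way.

**Generation 0.** Set all weights to 1, and apply the last part of Theorem 4 from the top down. Compute the panels by ordinary multiplication. The costs decrease geometrically down the balanced trees, and total $O(mn^2\log^2m)$. ∎

### Proof of Theorem 6

When layer $j<t$ starts a computation, the latest finished structure of layer $j+1$ is at most $2\rho^{j+1}$ updates old. So the change has rank at most $2\rho^{j+1}$, and its cost is spread over $\rho^j$ updates. Each update pays the cost in Theorem 5 with $r=2\rho=O(n^{1/t})$, which also covers copying.

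Layer $t$ spreads $O(mn^2\log^2m)$ operations over $\rho^t\ge n$ updates. Summing over the layers gives the stated costs.

Every structure in layer $j$ has generation at most $t-j$. So in the output, the weights of a group differ by a factor of at most $\lambda^{t2^h}$. Removing them by Theorem 2(b), each node has

$$\gamma\le4M\lambda^{t2^h}=(4M)^{1+3ht2^h}$$

in its unweighted local matrix.

By Theorem 2(a), $\gamma_k(\Pi_1A\Pi_2^T)$ is at most the product of these bounds along the path to the node with cut $k$. The two highest nodes contribute $m^{O(t)}$, and they are the whole path when $k=k_*$. A balanced tree on $x\ge2$ positions contributes at most $\lceil\log_2x\rceil$ further factors, each $x^{O(t\beta2^\beta)}$. Take $x=k_*$ when $k<k_*$, and $x\le n$ otherwise. ∎

### Proof of Corollary 7

Let $K$ be the largest bound in Theorem 6, and fix $0<\theta<1/(\kappa K^4)$. Run TLU on $A\Theta$, where $\Theta=\operatorname{diag}(\theta,\dots,\theta^n)$.

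If the first $k$ pivot columns included a column of index above $k$, the pivot block would have smallest singular value at most $\theta^{k+1}\sigma_1(A)$. Since $\sigma_k(A\Theta)\ge\theta^k\sigma_n(A)$, this contradicts Theorem 1. Hence $\Pi_2=I$.

Removing $\Theta$ leaves $L$ and every $X$ unchanged. Each Schur complement of $\Pi_1A$ is a submatrix of $(-X\ \ I)\Pi_1A$, so it has norm at most $K\|A\|$. ∎

### Proof of Theorem 8

Let $G$ be the adjacency matrix and $\delta=1/(100n^3)$. For a vertex $v$, let $z$ equal $1$ on its neighbors and $-1$ elsewhere. Put

$$A=I+E,\qquad E=\delta\begin{pmatrix}z\mathbf 1^T&G\\G&0\end{pmatrix},\qquad\|E\|\le2\delta n.$$

Changing $v$ is a rank-one update.

After diagonal pivots on a set $F$ with complement $H$, the Schur complement is

$$I+E_{HH}-E_{HF}E_{FH}+E_3,\qquad\|E_3\|\le2\|E\|^3<\delta^2/5.$$

Its off-diagonal entries are below $1/2$ in modulus. Its diagonal entries are within $\delta/10$ of those of $A$. Complete pivoting therefore takes diagonal pivots in three stages: the neighbors of $v$ in the first half, then the whole second half, then the rest.

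During the second stage, the entry for distinct uneliminated vertices $i,j$ of the second half is within $\delta^2/5$ of $-\delta^2c_{ij}$, where $c_{ij}$ counts the common neighbors of $i$, $j$ and $v$. This entry appears in $LD$ or $DU$.

The vertex $v$ lies in a 4-clique exactly when $c_{ij}>0$ for two adjacent neighbors $i,j$ of $v$. This is checked from the factors in $O(n^2)$ operations. Repeating for all $n$ vertices proves the theorem. ∎
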